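\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A Short Proof of Worst Case Distortion Security for Linear Systems with a Gaussian Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyber-physical system can hide its state from an eavesdropper, in the mean-square sense, with a very short key. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada showed that three key bits per dimension give $0.9998$ of the maximum worst case distortion. Their setting is a perfectly observed linear system with a Gaussian initial state of diagonal covariance, inputs and noise independent of the states so far, and a state matrix whose singular values are at least one. Their constant comes from a numerical search. We replace that search by the identity $(x\varphi)'=(1-x^2)\varphi$ for the Gaussian density $\varphi$. The proof uses a different encoder, which in the same setting attains the maximum exactly, with two bits per dimension and for any covariance. An appendix also proves the constant $0.9998$ for the original encoder. For general state matrices, a singular value formula in the original statement is false, and we prove the bound from which it was derived.
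\end{abstract}

\section{Introduction}
Drones, vehicles and industrial plants report their states over links that others can overhear. In such Cyber-Physical Systems (CPS), it is often enough that a listener cannot estimate the state accurately. Agarwal et al.~\cite{source} therefore measure security by the mean-square error, or \emph{distortion}, of an eavesdropper, Eve, while a legitimate receiver, Bob, must decode exactly. Their worst case metric requires a large distortion at every time and for every transmission that Eve may see.

Their main theorem on this metric is \cite[Theorem V.4]{source}, built on the scalar and vector cases \cite[Theorems V.2 and V.3]{source}. It concerns a perfectly observed $n$-dimensional linear system whose initial state is Gaussian with diagonal covariance, and whose inputs and noise are independent of the states so far. If the singular values of the state matrix are at least one, then $3n$ key bits give $0.9998$ of the distortion of an Eve who hears nothing. The difficulty lies in the scalar case. There, \cite{source} writes the variance of an eight-point posterior as a function of the transmitted symbol and a window size, and solves the resulting max-min problem numerically.

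An example shows how to avoid this computation. Let the position $V$ of a drone on a line have the standard Gaussian density $\varphi$. Hiding the sign of $V$ keeps Eve's estimate at $0$, but her distortion is then $V^2$, which can be tiny. So we also hide whether $|V|$ is a small value $a<1$ or a partner value $b>1$. The shortfall of $V^2$ below $1$ should cancel its excess above $1$, which suggests choosing partners so that
\begin{equation}\label{eq:key}
\int_a^b(1-x^2)\varphi(x)\,dx=b\varphi(b)-a\varphi(a)
\end{equation}
vanishes. The drone therefore reveals $|V|\varphi(V)$. This leaves four candidates for $V$, and two key bits hide which one is true. Equation~\eqref{eq:key} then shows that Eve's variance is exactly one, and her posterior never has to be computed.

For the systems described above, our contributions are the following.

\noindent$\bullet$ We give a short proof with no numerical step (Section~\ref{sec:worst}). It uses $2n$ bits in place of $3n$, gives the constant $1$ in place of $0.9998$, and allows any covariance.

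\noindent$\bullet$ Since \cite[Theorem V.4]{source} names a particular encoder, we also prove the constant $0.9998$ for that encoder (Appendix~\ref{app:orig}). The two-bit proof does not depend on this appendix.

\noindent$\bullet$ Without the condition on singular values, we prove the bound at each time that \cite{source} derives and then rewrites in terms of singular values. The rewritten formula is false in general, so we do not claim it. Remarks 2 and 3 give a counterexample and explain the independence hypothesis.

\subsection{Related Work}
The one-time pad was analyzed by Shannon~\cite{shannon}. Distortion as a measure of secrecy goes back to Yamamoto~\cite{yamamoto}, and was developed for long blocks by Schieler and Cuff~\cite{schieler}. Tsai et al.~\cite{tsai} treated single-shot average distortion on finite alphabets, using the fact that it is maximal exactly when Eve's conditional mean is constant. The worst case theorem first appeared in~\cite{cdc}, with the same numerical step as in~\cite{source}, and we know of no other proof. The reduction from a trajectory to the coordinates of its initial state is due to~\cite{cdc,source}. We keep it and prove it again below.

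The ingredients of our scalar step are also known. Disclosing a list and encrypting the position within it is the pattern of the list-source ciphers of Calmon et al.~\cite{calmon}. The pairing $a\leftrightarrow b$ is the reciprocating function of Pinelis~\cite{pinelis}, which splits a zero-mean law into two-point zero-mean laws, applied to $V^2-1$. What we add is the observation that this pairing, explicit by~\eqref{eq:key}, solves the worst case problem exactly. No result of these papers is used in our proofs.

\subsection{Notation}
For a matrix $M$, $M'$ is its transpose, $\|M\|_F$ its Frobenius norm, and $M\succeq N$ means that $M-N$ is positive semidefinite. We write $R_X$ and $R_{X|Z}$ for covariance and conditional covariance matrices, $\E[Y;F]$ for $\E[Y\mathbf 1_F]$, and $\oplus$ for bitwise XOR. Statements about conditional laws hold almost surely.

\section{System Model}\label{sec:model}
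\subsection{System Dynamics}
The sender, Alice, observes exactly the states $X_1,\dots,X_T\in\mathbb R^n$ of
\begin{equation}\label{eq:sys}
X_{t+1}=AX_t+e_t,\qquad e_t:=BU_t+w_t,\qquad X_1\sim\mathcal N(\mu,\Sigma),
\end{equation}
where the input $U_t$ and the noise $w_t$ have finite second moments. We assume that
\begin{equation}\label{eq:ind}
e:=(e_1,\dots,e_{T-1})\ \text{ is independent of }X_1 .
\end{equation}
This holds if each $(U_t,w_t)$ is independent of $(X_1,\dots,X_t)$. Indeed, these states determine $X_1,e_1,\dots,e_{t-1}$, so $X_1,e_1,\dots,e_{T-1}$ are then mutually independent.

\subsection{Communication and Attacker Models}
Alice and Bob share a uniform string of bits $K$, independent of $(X_1,e)$. At time $t$, Alice sends a packet $Z_t$ computed from $K$ and the states so far. Bob must recover $X_t$ from $K$ and $Z_1,\dots,Z_t$. Eve knows the model and the encoder and sees $Z=(Z_1,\dots,Z_T)$, but she does not know $K$.

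\subsection{Distortion Metrics}
Eve's least mean-square error at time $t$ is $D(t,Z)=\tr R_{X_t|Z}$. The worst case distortion and its value without observations are
\[
D_W=\min_t\ \operatorname*{ess\,inf}_Z D(t,Z),\qquad D_W^{\max}=\min_t\ \tr R_{X_t}.
\]
The minimum over $Z$ in~\cite{source} is written as an essential infimum, because conditional laws are defined only up to null sets. The law of total variance gives $\E D(t,Z)\le\tr R_{X_t}$, and hence
\begin{equation}\label{eq:upper}
D_W\le D_W^{\max}\le\tr\Sigma .
\end{equation}

\section{Optimizing the Worst Case Distortion $D_W$}\label{sec:worst}
We first hide one Gaussian variable, then the initial state, and then the trajectory.

\subsection{Building Step: Scalar Case}
Let $g(x)=|x|\varphi(x)$. On $[0,\infty)$, this even function rises strictly from $0$ to its maximum at $x=1$, and then falls strictly to $0$. So each level $s\in(0,g(1))$ is taken at exactly four points $\pm a,\pm b$, with $0<a<1<b$. They are told apart by the two-bit label
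\[
J(x)=\big(\mathbf 1\{x<0\},\ \mathbf 1\{|x|>1\}\big).
\]

\textbf{Level-set scheme.} Given a value $V$ and a key $K\in\{0,1\}^2$, Alice sends the point $Z$ for which
\[
g(Z)=g(V),\qquad J(Z)=J(V)\oplus K .
\]
The values $0,\pm1$, which have probability zero, are sent unchanged. Bob recovers $V$ by applying the same map to $Z$.

\begin{theorem}\label{thm:scalar}
For $V\sim\mathcal N(0,1)$ and an independent uniform two-bit key, the level-set scheme gives $\E[V|Z]=0$ and $\Var(V|Z)=1$.
\end{theorem}
\begin{IEEEproof}
Observing $Z$ amounts to observing $W:=g(V)$ and $J(V)\oplus K$. The latter is independent of $V$, so the law of $V$ given $Z$ is its law given $W$. For $0<s<g(1)$, the event $\{W>s\}$ equals $\{a<|V|<b\}$, where $g(a)=g(b)=s$. By symmetry and by~\eqref{eq:key},
\[
\E[V;\,W>s]=0,\qquad \E[1-V^2;\,W>s]=2\big(g(b)-g(a)\big)=0 .
\]
For every other $s$ the event has probability $0$ or $1$, and both expectations again vanish. The events $\{W>s\}$ form a $\pi$-system generating $\sigma(W)$, so $\E[V|W]=0$ and $\E[V^2|W]=1$.
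\end{IEEEproof}

\subsection{Vector Case and Time Series}
Fix a scalar scheme that uses $k$ bits, lets Bob decode, and gives $\Var(V|Z)\ge c$ for $V\sim\mathcal N(0,1)$. The level-set scheme has $(k,c)=(2,1)$. The shifting+mirroring scheme of~\cite{source} has $(k,c)=(3,0.9998)$, by Appendix~\ref{app:orig}.

Write $X_1=\mu+LV$, where $LL'=\Sigma$, the matrix $L$ has full column rank, and $V$ is a standard Gaussian vector with at most $n$ coordinates. For diagonal $\Sigma$, take $L=\Sigma^{1/2}$ without its zero columns. Alice encodes each $V_i$ as $\widetilde V_i$, using a separate block of $k$ key bits, and sends
\begin{equation}\label{eq:enc}
Z_1=\mu+L\widetilde V,\qquad Z_{t+1}=AZ_t+e_t .
\end{equation}
She can do so because she knows $e_t=X_{t+1}-AX_t$.

\begin{theorem}\label{thm:traj}
For the system~\eqref{eq:sys} under~\eqref{eq:ind}, with any $A$ and $\Sigma$, the encoder~\eqref{eq:enc} uses at most $kn$ key bits and Bob recovers every state. For $0\le t<T$,
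\begin{equation}\label{eq:main}
D(t+1,Z)\ \ge\ c\,\tr\big(A^t\Sigma(A^t)'\big).
\end{equation}
If all singular values of $A$ are at least one, then $D_W\ge c\,D_W^{\max}$. In that case the level-set scheme attains $D_W=D_W^{\max}=\tr\Sigma$ with at most $2n$ bits.
\end{theorem}
\begin{IEEEproof}
Subtracting~\eqref{eq:enc} from~\eqref{eq:sys} gives
\begin{equation}\label{eq:diff}
X_{t+1}=Z_{t+1}+A^t(X_1-Z_1).
\end{equation}
Bob decodes $X_1$ from $Z_1$, and reads the other states from~\eqref{eq:diff}.

For Eve, $Z$ is equivalent to $(\widetilde V,e)$, and $e$ is independent of $(V,\widetilde V)$. The pairs $(V_i,\widetilde V_i)$ are independent of one another. Thus $R_{V|Z}$ is diagonal, with entries $\Var(V_i|\widetilde V_i)\ge c$, and so $R_{X_1|Z}\succeq c\Sigma$. By~\eqref{eq:diff}, $R_{X_{t+1}|Z}=A^tR_{X_1|Z}(A^t)'$, which proves~\eqref{eq:main}.

If the singular values are at least one, then $A$ shortens no vector, so
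\[
\tr\big(A^t\Sigma(A^t)'\big)=\|A^tL\|_F^2\ge\|L\|_F^2=\tr\Sigma .
\]
Hence $D_W\ge c\tr\Sigma$, and~\eqref{eq:upper} gives the remaining claims.
\end{IEEEproof}

The case $T=1$ contains \cite[Theorems V.2 and V.3]{source}.

\textbf{Complexity:} At $t=1$, the level-set scheme solves at most one monotone scalar equation per coordinate. Each later step costs $\mathcal O(n^2)$ operations.

\textbf{Remark 1:} The guarantee concerns mean-square error only. By Theorem~\ref{thm:scalar}, Eve's posterior puts mass $(b^2-1)/(b^2-a^2)$ on $\pm a$. When $b$ is large she is fairly sure that $V$ is near zero, and her error comes from the small chance that it is far away.

\textbf{Remark 2:} The proof of \cite[Theorem V.4]{source} reaches the right side of~\eqref{eq:main} at its step (c). It then rewrites it as $c\tr(|\Lambda|^{2t}\Sigma)$, where $\Lambda$ holds the singular values of $A$, and the theorem is printed in that form. Whenever this rewriting is valid, for instance for diagonal $A$ with $\Lambda=|A|$, \eqref{eq:main} gives that bound on $D(t+1,Z)$. In general no encoder can achieve it. Take $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $\Sigma=I$, $e=0$ and $T=3$. Then $X_3=0$, so $D(3,Z)=D_W=0$, whereas $\tr(|\Lambda|^{2t}\Sigma)\ge1$ for every $t$.

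\textbf{Remark 3:} The introduction of~\cite{source} asks that the inputs be independent of the previous states, and step (b) of its proof uses~\eqref{eq:ind}. Its theorem shortens this to independence of $U_t,w_t$ from $X_t$, which alone would not suffice. Take $n=1$, $A=B=1$, $w_t=0$, independent standard Gaussians $X_1,U_1$, and $U_2=X_1-U_1$. Then $U_2$ is independent of $X_2=X_1+U_1$, yet the packets, here as in~\cite{source}, reveal $U_1+U_2=X_1$.

\section{Conclusion}
Revealing $|V|\varphi(V)$ changes neither the mean nor the variance of a standard Gaussian $V$, and leaves only two bits to encrypt. This fact replaces the numerical step in~\cite{source}. It gives the maximum worst case distortion for the system~\eqref{eq:sys} when~\eqref{eq:ind} holds and the singular values of $A$ are at least one. Feedback inputs that violate~\eqref{eq:ind} remain outside the argument.

\section{Appendices}
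\subsection{The Constant $0.9998$ for the Shifting+Mirroring Scheme}\label{app:orig}
Let $V\sim\mathcal N(0,1)$, $\theta=4.84$ and $h=\theta/4=1.21$, and let $K$ be uniform on $\{0,\dots,7\}$. If $V$ lies in the window $[-\theta,\theta)$, the scheme of~\cite{source} sends $V+Kh$, reduced modulo $2\theta$ into the window. If $|V|>\theta$, it sends $V$ for $K<4$ and $-V$ otherwise. The null value $V=\theta$ is ignored. Bob inverts either map. We show that $\Var(V|Z)>0.9998$.

For $|z|>\theta$, the posterior is uniform on $\pm z$ and has variance $z^2>1$. Now let $z$ lie in the window. Each key permutes the window and preserves length, so the posterior is proportional to $\varphi$ on $S=(z+h\mathbb Z)\cap[-\theta,\theta)$. Put $H_0=1$, $H_1=x$ and $H_2=x^2-1$, so that $H_j\varphi=(-1)^j\varphi^{(j)}$. With $m_j=h\sum_{x\in S}H_j(x)\varphi(x)$,
\begin{equation}\label{eq:var}
\Var(V|Z=z)=1+\frac{m_2}{m_0}-\Big(\frac{m_1}{m_0}\Big)^2 .
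\end{equation}

First extend the sums to the whole lattice. With $\omega=2\pi/h$, the Poisson summation formula for the Gaussian reads
\[
h\sum_{i\in\mathbb Z}\varphi(z+ih)=1+2\sum_{\ell\ge1}e^{-\ell^2\omega^2/2}\cos(\ell\omega z).
\]
This identity and its first two derivatives show that the extended sums differ from $1,0,0$, respectively, by at most
\[
2\sum_{\ell\ge1}\ell^2\omega^2e^{-\ell^2\omega^2/2}<8\cdot10^{-5}.
\]
Here $\omega^2>26.9$, so the first term is below $53.8\,e^{-13.45}<7.8\cdot10^{-5}$, and successive terms have ratio at most $4e^{-3\omega^2/2}<0.01$.

Next bound the added terms. For some $u\in[0,h)$, the added points have absolute values $\theta+u+ih$ and $\theta+(h-u)+ih$, $i\ge0$. One of $u$ and $h-u$ is at least $h/2$. On $[\theta,\infty)$, the function $\psi=H_2\varphi$ dominates each $|H_j|\varphi$, and $(\log\psi)'=2x/(x^2-1)-x<-4$. Since $h\psi(\theta)<9\cdot10^{-5}$ and $e^{-2h}<0.1$, the added terms contribute at most
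\[
h\sum_{i\ge0}\psi(\theta+ih/2)\le\frac{h\psi(\theta)}{1-e^{-2h}}<10^{-4}.
\]
Thus $|m_0-1|$, $|m_1|$ and $|m_2|$ are below $1.8\cdot10^{-4}$. Both ratios in~\eqref{eq:var} are then below $\eta=1.81\cdot10^{-4}$ in absolute value, and the variance exceeds $1-\eta-\eta^2>0.9998$. \hfill$\blacksquare$

\subsection{The Average Distortion with One Bit}
For completeness, we also derive the average case formula \cite[Theorem III.1]{source}, using the standard expression of a variance through two independent copies. Nothing above depends on it. Let $X=(X_1,\dots,X_T)$ be any square-integrable trajectory, and let $\alpha=(\alpha_1,\dots,\alpha_T)$ act on each state by a measurable bijection. As is implicit in~\cite{source}, let $X$ have density $f$ with respect to a measure preserved by $\alpha$. Alice sends $Z=X$ if $K=0$, and $Z=\alpha(X)$ if $K=1$.

Let $(X^*,K^*)$ be a conditionally independent copy of $(X,K)$ given $Z$. Then $\E D(t,Z)=\frac12\E\|X_t-X_t^*\|^2$. Equal keys contribute nothing, and the two cases of unequal keys contribute equally. Bayes' rule therefore gives
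\[
\E D(t,Z)=\E\big[\|X_t-X_t^*\|^2;\,K=0,K^*=1\big]
=\frac12\,\E\left[\frac{f(\alpha^{-1}X)}{f(X)+f(\alpha^{-1}X)}\,\|X_t-\alpha_t^{-1}X_t\|^2\right].
\]
If $f\circ\alpha^{-1}=f$, the fraction is $\frac12$ and $\alpha(X)$ has the law of $X$, so this equals $\frac14\E\|X_t-\alpha_tX_t\|^2$. Averaging over $t$ gives both formulas of that theorem. If $X$ is symmetric about its mean and $\alpha(x)=2\E X-x$, the value is the maximum, $\tr R_{X_t}$. \hfill$\blacksquare$

\end{document}
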